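# The Complexity of Counting Integral Vectors in the Intersection of Two Discs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral vectors in a rational polytope of fixed dimension can be counted in polynomial time, and an intersection of balls has a compact rational outer-approximation with the same integral vectors. In this paper, we show that counting is nevertheless intractable for balls, even for two discs in the plane with integral centers and a common integral radius $R$. Our first result is that exact counting is #P-complete under deterministic Turing reductions. The other two results determine how well the count can be estimated. Outside a set of radii of polynomially small density, the area is within $R^{1/2+\epsilon}$ of the count. In contrast, estimating the count within $R^{1/2-\epsilon}$ is #P-hard under randomized reductions, even if such a set of radii may be ignored. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Hardy's exponent $1/2$ from the Gauss circle problem is the exact threshold for polynomial-time estimation in this sense.

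## 1. Introduction

A celebrated theorem of Barvinok [1] states that, in fixed dimension $N$, the integral vectors in a rational polytope can be counted in polynomial time. It is natural to ask for the same when half-spaces are replaced by balls
$$\mathcal B_R(u):=\{x\in\mathbb R^N:\ |x-u|\le R\},\qquad u\in\mathbb Z^N,\ R\in\mathbb Z_{++}.$$
For feasibility and linear optimization over the integers, this replacement preserves polynomial-time solvability [8].

Kocuk [9, Section 5.2] proposed a way to count the integral vectors in an intersection $\mathcal S$ of such balls. He replaces $\mathcal S$ by a compact rational outer-approximation $\mathcal T$ with the same integral vectors, and then applies the integer projection algorithm of Barvinok and Woods [2]. The description of $\mathcal T$ uses on the order of $\log R$ auxiliary variables, so the fixed-dimension guarantee of [2] does not apply, and no running time is claimed in [9]. This leads to our question: *how accurately can $|\mathcal S\cap\mathbb Z^N|$ be computed in polynomial time, by any method?*

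The closest earlier results concern integral points lying exactly on a conic. Manders and Adleman [12] proved that solving $ax^2+by=c$ in natural numbers is NP-complete, and Nguyen and Pak [13] proved related hardness results for short generating functions. Finding an integral point on a circle is NP-hard under randomized reductions if the point must satisfy inequalities (Parzanchevski and Sarnak [14, Theorem 2.2]) or congruences (Sardari [15, Theorem 1.8]). By taking differences, these theorems give NP-hardness of exact counting in suitable curved regions. However, a circle carries only $R^{o(1)}$ integral points, so such differences are lost under any error that is a power of $R$.

The natural scale for the error is $R^{1/2}$. Hardy conjectured that the area of a disc differs from its number of integral points by $O(R^{1/2+\epsilon})$ (see [11]), and this is known in mean square [4]. To the best of our knowledge, no computational lower bound near this scale has been established.

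We answer the question for two discs. For $R\in\mathbb Z_{++}$ and $v\in\mathbb Z^2$, given in binary, let
$$\Lambda(R,v):=|\mathcal B_R(0)\cap\mathcal B_R(v)\cap\mathbb Z^2|.$$

- In Section 2, we prove that computing $\Lambda$ is #P-complete. The reduction is deterministic and uses no unproved hypothesis.
- In Section 3, we prove that, for all but $O(X^{1-\epsilon})$ radii $R\in[X,4X]$, the area estimates $\Lambda(R,v)$ within $R^{1/2+\epsilon}$ for every $v$. The methods in this section are classical.
- In Section 4, we prove our main result: estimating $\Lambda(R,v)$ within $R^{1/2-\epsilon}$ is #P-hard under randomized reductions, even if $O(X^{1-\epsilon})$ radii in each range $[X,4X]$ are exempt.

Section 5 gives some consequences and the questions that remain open.

We write $e(y):=e^{2\pi iy}$ and $\psi(y):=y-\lfloor y\rfloor-\frac12$, and $\|y\|$ is the distance from $y$ to $\mathbb Z$. The notation $a\ll b$ means $a=O(b)$. Implied constants may depend on $\epsilon$, but never on the instance. Let $f_R(x):=\sqrt{R^2-x^2}$. Both reductions only use the values
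$$\Lambda_h(R):=\Lambda\big(R,(2h-1,0)\big)=2\sum_{x=h}^{R}\big(2\lfloor f_R(x)\rfloor+1\big),\qquad h=1,\dots,R,\tag{1}$$
where the equality follows from the symmetry about the line $x=h-\frac12$.

## 2. First Result: Hardness of Exact Counting

In this section, we reduce from #SUBSET-SUM, a standard #P-complete problem. Given positive integers $w_0,\dots,w_L$, it asks for the number $\mathcal N$ of subsets of $\{1,\dots,L\}$ of total weight $w_0$. Section 2.1 stores an instance in a polynomial, and then stores the polynomial in the digits of an integer. Section 2.2 proves the following.

**Proposition 1.** *Computing $\Lambda(R,v)$ is #P-complete. More precisely, $\mathcal N$ can be obtained in deterministic polynomial time from four values of the form $\Lambda_h(R)$.*

### 2.1. Preliminary Results

Let $p_0=2,p_1,\dots,p_L$ be the first $L+1$ primes, and set
$$Q:=p_0p_1\cdots p_L,\qquad S:=1+w_0+\dots+w_L,\qquad D:=8(L+1)S.$$
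We represent binary choices by residues modulo small primes, a familiar device [12, 16].

**Lemma 1.** *There is a $Q$-periodic function $\Omega:\mathbb Z\to\mathbb Z$ with $|\Omega|\le D/8$ which has exactly $\mathcal N$ zeros per period, all of them even. For any $b\in\mathbb Z_{++}$, one can compute, in time polynomial in $b$ and the instance size, a polynomial $F\in\mathbb Q[t]$ such that*
$$\|F(t)-\Omega(t)/D\|\le2^{-b}\qquad\text{for all }t\in\mathbb Z.$$

*Proof.* Let $\omega_0(t):=-w_0$ for even $t$, and $\omega_0(t):=S$ for odd $t$. For $i\ge1$, let $\omega_i(t)$ be $0$ if $t\equiv0\pmod{p_i}$, be $w_i$ if $t\equiv1\pmod{p_i}$, and be $S$ otherwise. Put $\Omega:=\sum_i\omega_i$. If some summand equals $S$, then $\Omega(t)>0$. Hence, by the Chinese remainder theorem, the zeros of $\Omega$ modulo $Q$ are even and correspond bijectively to the solutions.

Let $c:=b+L+1$ and $\chi_i(t):=(1-t^{c(p_i-1)})^c$. Modulo $p_i^c$, the value $\chi_i(t)$ is $1$ if $p_i\mid t$, and it is $0$ otherwise by Fermat's little theorem. Therefore,
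$$F(t):=\sum_{i=0}^L\ \sum_{r=0}^{p_i-1}\frac{\lfloor p_i^c\,\omega_i(r)/D\rfloor}{p_i^c}\,\chi_i(t-r)$$
satisfies $\|F(t)-\Omega(t)/D\|\le(L+1)2^{-c}\le2^{-b}$. Its degree and encoding length are polynomially bounded. ∎

Next, consider the functions
$$\Phi_1(z,t):=\sqrt{1+4tz},\qquad \Phi_2(z,t):=\frac{2}{1+tz+\sqrt{(1+tz)^2+4z^2}}.$$
The first will describe the heights of a circle, and the second the positions of its tangent lines. Let $\Phi$ be either function, and expand $\Phi(z,t)=\sum_{i\ge0}G_i(t)z^i$.

In both cases, $G_i$ has integer coefficients and degree exactly $i$. For $\Phi_1$, we have $G_i=\binom{1/2}{i}(4t)^i$. For $\Phi_2$, the identity $z^2\Phi_2^2+(1+tz)\Phi_2=1$ gives
$$G_0=1,\qquad G_i=-tG_{i-1}-\sum_{i'+i''=i-2}G_{i'}G_{i''},$$
so the leading term of $G_i$ is $(-t)^i$.

If $T\ge1$ and $0\le t\le T$, then both functions are analytic and bounded by $2$ on the disc $|z|\le1/(8T)$. Cauchy's estimate yields
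$$|G_i(t)|\le2(8T)^i\qquad\text{for }0\le t\le T.\tag{2}$$

**Lemma 2.** *Let $F\in\mathbb Q[t]$ have degree at most $J$, and let $\theta_j\in[1,2)$ be congruent modulo $1$ to the coefficient of $G_j$ when $F$ is written in the basis $G_0,\dots,G_J$. Let $B,W,T$ be positive integers with $B\ge W\ge16T$. Suppose that the integers $r_j$ satisfy $0\le r_j/B-\theta_j\le1/W$. Then $A:=\sum_{j=0}^Jr_jB^j$ lies in $[B^{J+1},4B^{J+1}]$, and*
$$\Big\|\frac AB\,\Phi\Big(\frac1B,t\Big)-F(t)\Big\|\le\frac{15(8T)^{J+1}}{W}\qquad\text{for }t=0,1,\dots,T.$$

*Proof.* The range of $A$ follows from $B\le r_j\le3B$. For each $j$, we have
$$r_jB^{j-1}\Phi(1/B,t)=\sum_{i\ge0}r_jG_i(t)B^{j-1-i}.$$
The terms with $i<j$ are integers. By (2), the term with $i=j$ is within $2(8T)^j/W$ of $\theta_jG_j(t)$, and the terms with $i>j$ add up to at most $12(8T)^{j+1}/B$ in absolute value. Summing over $j$ proves the claim, because $\sum_j\theta_jG_j(t)\equiv F(t)\pmod 1$. ∎

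### 2.2. Proof of Proposition 1

*Proof.* Membership in #P is clear. For hardness, put $T:=Q$ and $\eta:=1/(4D)$. Take $F$ from Lemma 1 with error at most $\eta/4$, and let $J:=\max\{4,\deg F\}$. Apply Lemma 2 with
$$\Phi=\Phi_1,\qquad B=W=60(8T)^{J+1}/\eta,\qquad r_j=\lceil B\theta_j\rceil.$$
With the resulting $A$, define
$$\Theta_\pm:=A/B\pm\eta,\qquad R_\pm:=\lceil2\Theta_\pm^2/B\rceil.$$
All these numbers are computable in polynomial time.

Let $t\in\{0,\dots,Q-1\}$ and $y:=B/4+t$, which is an integer not exceeding $B/2$. Then $f_{R_\pm}(R_\pm-y)^2=2R_\pm y-y^2$ is within $B^2$ of $\Theta_\pm^2(1+4t/B)$. Since $\Theta_\pm\ge B^4/2$, we obtain
$$|f_{R_\pm}(R_\pm-y)-\Theta_\pm\Phi_1(1/B,t)|\le 2/B^2\le\eta/4.$$
Moreover, $0\le\Phi_1(1/B,t)-1\le\frac18$. Combining these bounds with Lemmas 1 and 2, we find an integer $n_t$, the same for both signs, such that
$$\big|f_{R_\pm}(R_\pm-y)-(n_t+\Omega(t)/D\pm\eta)\big|\le\tfrac78\eta.$$
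If $\Omega(t)=0$, the integer parts of the two heights are $n_t$ and $n_t-1$. Otherwise, $4\eta\le|\Omega(t)/D|\le\frac18$, and the integer parts coincide. Hence,
$$\mathcal N=\sum_{t=0}^{Q-1}\lfloor f_{R_+}(R_+-B/4-t)\rfloor-\sum_{t=0}^{Q-1}\lfloor f_{R_-}(R_--B/4-t)\rfloor.$$
By (1), each sum is determined by two values $\Lambda_h(R_\pm)$. ∎

## 3. Second Result: The Accuracy of the Area for Most Radii

In this section, we establish the positive side of the threshold. Section 3.1 expresses the counting error along an arc as an exponential sum and bounds its mean square. These estimates will also be needed in Section 4. Section 3.2 deduces the following.

**Proposition 2.** *Let $\epsilon\in(0,\frac12)$. All but $O(X^{1-\epsilon})$ integers $R\in[X,4X]$ satisfy*
$$\big|\Lambda(R,v)-\operatorname{area}\big(\mathcal B_R(0)\cap\mathcal B_R(v)\big)\big|\le R^{1/2+\epsilon}\qquad\text{for all }v\in\mathbb Z^2.$$

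The area is given by an elementary formula, so it can be evaluated to any fixed absolute precision in polynomial time.

### 3.1. Preliminary Results

Recall that a positive integer $n$ has $O(n^\delta)$ divisors and $O(n^\delta)$ representations as a sum of two squares, for each fixed $\delta>0$. We also use two results of van der Corput. In both, $\varphi$ is a smooth real function on an interval of length $O(U)$, where $U\ge1$, and $x$ runs over the integers of this interval.

**Fact 1** ([10, Chapter 2]). *If $|\varphi''|\asymp\lambda$, then $\sum_x\psi(\varphi(x))\ll U\lambda^{1/3}+\lambda^{-1/2}$.*

**Fact 2** ([5, Lemma 3.6]). *If $-\varphi''\asymp VU^{-2}$, $\varphi'''\ll VU^{-3}$ and $\varphi^{(4)}\ll VU^{-4}$, then*
$$\sum_xe(\varphi(x))=\sum_a\frac{e\big(\varphi(x_a)+ax_a-\frac18\big)}{|\varphi''(x_a)|^{1/2}}+O\big(UV^{-1/2}+\log(2+V/U)\big),$$
*where $a$ runs over the integer values of $-\varphi'$, and $\varphi'(x_a)=-a$.*

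Let $X$ be large, let $H:=X^{3/5}$, and let $R\in[X,4X]$ be an integer. The function $f_R$ has slope $-s$ at the point $x_R(s):=Rs/\sqrt{1+s^2}$. For an interval $I=[s_0,s_1]\subset[0,\infty)$, define
$$E_R(I):=\sum_{x_R(s_0)<x\le x_R(s_1)}\psi(f_R(x)),\qquad \mathcal K(I):=\{k=(a,m)\in\mathbb Z^2:\ 1\le m\le H,\ a/m\in I\}.$$

**Lemma 3.** *Suppose that $\kappa:=1+s_0\le X^{1/4}$ and $1+s_1\le2\kappa$. Then*
$$E_R(I)=-\frac{\sqrt R}{\pi}\,\operatorname{Im}\sum_{k\in\mathcal K(I)}\frac{e(R|k|-\frac18)}{|k|^{3/2}}+O\big(X^{1/2}\kappa^{-3/2}+X^{0.41}\big).$$

*Proof.* We insert the truncated Fourier series
$$\psi(y)=-\operatorname{Im}\sum_{1\le m\le H}\frac{e(my)}{\pi m}+O\Big(\min\Big\{1,\frac1{H\|y\|}\Big\}\Big).$$
To bound the remainders, let $y_x$ be an integer nearest to $f_R(x)$, and put $j:=R^2-x^2-y_x^2$. Then $|j|\le2R\|f_R(x)\|\le R$, and each $j$ arises from $O(X^{0.001})$ values of $x$. Thus, the remainders add up to
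$$\ll X^{0.001}\sum_{|j|\le R}\min\{1,R/(H|j|)\}\ll X^{0.41}.$$

On the arc, we have $R-x\asymp R/\kappa^2$ and $f_R(x)\asymp R/\kappa$. Hence, Fact 2 applies to $\varphi=mf_R$ with $U=R/\kappa^2$ and $V=mR/\kappa$. Here $x_a=x_R(a/m)$, and for $k=(a,m)$,
$$\varphi(x_a)+ax_a=R|k|,\qquad|\varphi''(x_a)|=\frac{|k|^3}{m^2R}.$$
This gives the main term. The errors from Fact 2, summed with weights $1/m$, are $O(X^{1/2}\kappa^{-3/2}+\log^2X)$. ∎

For a finite set $\mathcal K\subset\mathbb Z^2$, let $\nu(\mathcal K)$ be the number of ordered pairs $k,k'\in\mathcal K$ such that $|k|-|k'|$ is within $1/X$ of an integer.

**Lemma 4.** *(a) If $|c_k|\le c$ for all $k\in\mathcal K$, then*
$$\frac1X\sum_{X\le R\le4X}\Big|\sum_{k\in\mathcal K}c_k\,e(R|k|)\Big|^2\ll c^2\,\nu(\mathcal K).$$
*(b) If $1\le K\le X$ and $K\le|k|\le4K$ for all $k\in\mathcal K$, then $\nu(\mathcal K)\ll K^\delta(K^4/X+K^{5/2})$ for each fixed $\delta>0$.*

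*Proof.* (a) The function $w(y):=(\sin(\pi y)/(\pi y))^2$ is nonnegative, and it is at least $4/\pi^2$ on $[0,\frac12]$. Poisson summation gives
$$\sum_{R\in\mathbb Z}w\big(R/(8X)\big)e(R\lambda)=8X\max\{0,1-8X\|\lambda\|\}.$$
The claim follows by inserting this weight and expanding the square.

(b) It suffices to count the triples of integers $(n,n',j)$ with $n,n'\in[K^2,16K^2]$ and $|\sqrt n-\sqrt{n'}-j|\le1/X$. Such a triple has $j\ll K$ and
$$n=n'+j^2+2j\sqrt{n'}+O(K/X).$$
Thus, each pair $(n',j)$ admits $O(1)$ values of $n$. It admits none unless $\|2j\sqrt{n'}\|<\tau$, where $\tau$ is a constant multiple of $K/X$.

The case $j=0$ contributes $O(K^2)$ triples. For $j\ne0$, put $\varphi(n'):=2j\sqrt{n'}$. The number of admissible $n'$ is at most
$$\sum_{n'}\big(\lfloor\varphi(n')+\tau\rfloor-\lfloor\varphi(n')-\tau\rfloor\big)\ll K^3/X+K^{3/2},$$
by Fact 1 with $U=K^2$ and $\lambda=|j|K^{-3}$. Summing over $j$ completes the proof. ∎

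### 3.2. Proof of Proposition 2

*Proof.* We may assume that the intersection is nonempty. Write it as
$$\{(x,y):\ x_0\le x\le x_1,\ -y_-(x)\le y\le y_+(x)\}.$$
Each of $y_\pm$ consists of at most two pieces, whose graphs are integral translates of parts of the graph of $f_R$. With $y_*:=y_++y_-$, we have
$$\Lambda(R,v)=\sum_xy_*(x)-\sum_x\psi(y_+(x))-\sum_x\psi(y_-(x)).$$

The function $y_*$ is concave, vanishes at $x_0$ and $x_1$, and varies by $O(\sqrt X)$ on unit intervals. By Euler's summation formula, the first sum differs from the area by $\int\psi\,y_*'$. This integral is $O(\sqrt X)$: we bound it trivially within distance $1$ of the endpoints, and elsewhere use that $y_*'$ is monotone and $O(\sqrt X)$.

In the other two sums, we discard the $O(\sqrt X)$ terms at which the absolute slope $s$ has $1+s>X^{1/4}$. By symmetry, the remaining terms split into $O(\log X)$ sums covered by Lemma 3, up to their endpoints. So, uniformly in $v$, the count differs from the area by $O\big(\sqrt X\,(1+\Gamma(R))\log X\big)$, where
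$$\Gamma(R):=\max_{I\subset[0,X^{1/4}]}\Big|\sum_{k\in\mathcal K(I)}|k|^{-3/2}e(R|k|)\Big|.$$

For each power of two $K$, list the vectors of $\mathcal K([0,X^{1/4}])$ with $K\le|k|<2K$ in order of $a/m$. Only $K\le X$ occurs. An interval $I$ selects a contiguous part of this list, which is a disjoint union of $O(\log X)$ dyadic blocks. The dyadic blocks of a given length are disjoint, so by Lemma 4(b) their values of $\nu$ add up to $O(K^3X^{\epsilon/4})$. The Cauchy–Schwarz inequality and Lemma 4(a) now give
$$\frac1X\sum_{X\le R\le4X}\Gamma(R)^2\ll X^{\epsilon/4}\log^4X.$$
The proposition follows from Markov's inequality. ∎

## 4. Third Result: Hardness of Estimation Below the Square-Root Scale

In this section, we show that the exponent in Proposition 2 cannot be lowered by any efficient estimator.

**Proposition 3.** *Let $\epsilon\in(0,\frac12)$. Suppose that an oracle returns integers $\tilde\Lambda_h(R)$ such that, for every $X$, all but $O(X^{1-\epsilon})$ integers $R\in[X,4X]$ satisfy*
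$$|\tilde\Lambda_h(R)-\Lambda_h(R)|\le R^{1/2-\epsilon}\qquad\text{for }h=1,\dots,R.$$
*Then #SUBSET-SUM can be solved in randomized polynomial time, with success probability at least $2/3$, using four oracle calls.*

In Section 2, each solution moved one integral point across the circle. Here, each solution moves the circle across many lattice lines tangent to it, and each such line brings in a long row of integral points. Randomizing the digits of the radius makes the contributions of all other directions nearly cancel.

We construct the radii in Section 4.1 and compute the contribution of the chosen directions in Section 4.2. The remaining directions are bounded in Section 4.3, and the proof is completed in Section 4.4.

### 4.1. A Randomized Construction of the Radii

Let $Q$, $D$ and $\Omega$ be as in Section 2.1, and let $C_0$ be a sufficiently large integer constant. Put
$$\eta:=(C_0QD)^{-2},\qquad T:=Q\eta^{-2},$$
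and take $F$ from Lemma 1 with error at most $\eta^2$. Define
$$J:=\big\lceil\max\{\deg F,\ 4\log_2(1/\eta),\ 3/\epsilon,\ 400\}\big\rceil,$$
$$W:=15(8T)^{J+1}\eta^{-2},\qquad M:=W^{3(J+2)},\qquad B:=M^{3J},\qquad Y:=B/W,\qquad X:=B^{J+1}.$$
The number $J$ is polynomially bounded. The other five numbers are integers of polynomial encoding length, and $B$ is even.

From now on, the polynomials $G_i$ are those of $\Phi_2$. Let $\theta_j^\pm$ be the numbers of Lemma 2 for the polynomials $F\pm\eta$. Draw $\xi_0,\dots,\xi_J$ independently and uniformly from $\{0,\dots,Y-1\}$, and set
$$R_\pm:=\sum_{j=0}^J\big(\lceil B\theta_j^\pm\rceil+\xi_j\big)B^j.$$
The hypotheses of Lemma 2 hold for every outcome. Since $Y\le B$, distinct outcomes give distinct radii. Therefore,
$$\text{each of }R_\pm\text{ is uniform on a set of }X/W^{J+1}\text{ integers in }[X,4X].\tag{3}$$
Let $g(t):=\Phi_2(1/B,t)/B$. By Lemmas 1 and 2,
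$$\big\|R_\pm\,g(t)-(\Omega(t)/D\pm\eta)\big\|\le2\eta^2\qquad\text{for }t=0,1,\dots,T.\tag{4}$$

We use the interval of slopes $I:=[B/2,(B+T)/2]$. For $k=(a,m)\in\mathcal K(I)$, let $t_k:=2a/m-B\in[0,T]$. If $s=(B+t)/2$, then $g(t)=\sqrt{1+s^2}-s$. Hence $|k|=a+mg(t_k)$, and
$$e(R|k|)=e\big(Rm\,g(t_k)\big)\qquad\text{for }R\in\mathbb Z.\tag{5}$$

Partition $\mathcal K(I)$ into three sets:

- $\mathcal K_1$ contains the vectors with $t_k\in\mathbb Z$;
- $\mathcal K_2$ contains the vectors with $t_k\notin\mathbb Z$ and $m\le M$;
- $\mathcal K_3$ contains the vectors with $t_k\notin\mathbb Z$ and $m>M$.

Let $c_k:=(B/(2|k|))^{3/2}$, so that $0<c_k\le m^{-3/2}$ and $c_k=m^{-3/2}(1+O(T/B))$. Define
$$\Sigma_i(R):=\frac1T\sum_{k\in\mathcal K_i}c_k\,e\big(R|k|-\tfrac18\big),\qquad Z(R):=-\frac{\pi(B/2)^{3/2}}{T\sqrt R}\,E_R(I).$$
Since $B^{3/2}\le X^{0.09}$, Lemma 3 gives
$$Z(R)=\operatorname{Im}\big(\Sigma_1(R)+\Sigma_2(R)+\Sigma_3(R)\big)+O(1/T).\tag{6}$$

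### 4.2. The Contribution of the Chosen Directions

We group the frequencies by direction, as is done in the study of the limiting distribution of lattice point errors [3, 6].

**Lemma 5.** *Let $\gamma:=2\sqrt2\,\pi$. For every outcome,*
$$\operatorname{Im}\big(\Sigma_1(R_+)-\Sigma_1(R_-)\big)=\gamma\sqrt\eta\,\mathcal N/Q+O(\eta\sqrt D).$$

*Proof.* Consider the $1$-periodic function
$$\Psi(y):=\sum_{m\ge1}m^{-3/2}\sin(2\pi my-\pi/4).$$
Hurwitz's formula [7, Theorem 12.6] states that $\Psi(y)=\gamma\,\zeta(-\frac12,y)$ for $0<y\le1$, where $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function. Since $\zeta(-\frac12,y)=\sqrt y+\zeta(-\frac12,1+y)$, we have
$$\Psi(y)=\gamma\sqrt{\max\{y,0\}}+\gamma\,\zeta\big(-\tfrac12,1+y\big)\qquad\text{for }|y|\le\tfrac12.\tag{7}$$
The last term is smooth on this interval.

Fix $t\in\{0,\dots,T\}$. The vectors with $t_k=t$ correspond to all $m\le H$ if $t$ is even, and to all even $m\le H$ if $t$ is odd. By (5), their contribution to $T\operatorname{Im}\Sigma_1(R)$ is $\Psi(Rg(t))$ in the first case and $2^{-3/2}\Psi(2Rg(t))$ in the second. In both cases, the error is $O(T/B+H^{-1/2})=O(\eta)$. We compare $R_+$ and $R_-$ using (4) and (7).

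- Suppose that $\Omega(t)=0$. Then $t$ is even, and the two arguments of $\Psi$ are $\pm\eta+O(\eta^2)$ modulo $1$. The difference is $\gamma\sqrt\eta+O(\eta)$.
- Suppose that $\Omega(t)\ne0$. Modulo $1$, the two arguments have the same sign, have absolute values in $[\frac1{2D},\frac12]$, and differ by $O(\eta)$. The difference is $O(\eta\sqrt D)$.

The first case occurs $\mathcal NT/Q+O(1)$ times, which proves the lemma. ∎

### 4.3. Bounding the Contribution of the Other Directions

In this subsection, $R$ denotes either of the random radii $R_\pm$.

**Lemma 6.** *We have $\mathbb E|\Sigma_2(R)|^2\ll\eta^2$.*

*Proof.* For $k=(a,m)$ and $k'=(a',m')$ in $\mathcal K_2$, write $t:=t_k$, $t':=t_{k'}$ and $\lambda:=mg(t)-m'g(t')$. By (5),
$$T^2\,\mathbb E|\Sigma_2(R)|^2\le\sum_{k,k'\in\mathcal K_2}(mm')^{-3/2}\,|\mathbb E\,e(R\lambda)|.\tag{8}$$
Call a pair *resonant* if $mP(t)-m'P(t')\in\mathbb Z$ for every polynomial $P$ of degree less than $J$ with integer coefficients. We consider three cases.

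*Non-resonant pairs.* The polynomials $P_j:=\sum_{i\le j}B^{j-i}G_i$, for $0\le j<J$, have degree $j$ and leading coefficient $\pm1$. So they form a $\mathbb Z$-basis of the integer polynomials of degree less than $J$. By (2), for all real $t\in[0,T]$,
$$|B^{j+1}g(t)-P_j(t)|\le4(8T)^{j+1}/B\le W/B.$$
For a non-resonant pair, some $mP_j(t)-m'P_j(t')$ is a non-integral rational number with denominator at most $M^{2J}$. For this $j$,
$$\|B^{j+1}\lambda\|\ge M^{-2J}-2MW/B\ge\tfrac12M^{-2J}.$$
Averaging over $\xi_{j+1}$ gives $|\mathbb E\,e(R\lambda)|\le M^{2J}/Y$. Since $|\mathcal K_2|\le TM^2$, these pairs contribute at most $T^2M^{2J+4}/Y\le T^2\eta^2$ to (8).

For the other two cases, write $t=u/q$ and $t'=u'/q'$ in lowest terms, where $q,q'\ge2$. Then $m=dq$ and $m'=d'q'$ for positive integers $d,d'$. The vector $k$ is determined by $(u,q,d)$, and there are at most $Tq$ choices of $u$ for each $q$.

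*Resonant pairs with $t=t'$.* These contribute at most
$$\sum_{q\ge2}Tq\Big(\sum_{d\ge1}(dq)^{-3/2}\Big)^2\ll T\le T^2\eta^2.$$

*Resonant pairs with $t\ne t'$.* By symmetry, assume that $q'\le q$. The integer $\Delta:=q'u-qu'$ satisfies $0<|\Delta|\le Tq^2$. The polynomial $P(x):=x^{J-2}(q'x-u')$ vanishes at $t'$, so resonance implies
$$mP(t)=d\,u^{J-2}\Delta/q^{J-2}\in\mathbb Z.$$
Thus $\sigma:=q^{J-2}$ divides $d\Delta$. Given $q$ and $d$, this leaves at most $2Tq^2\min\{1,d/\sigma\}$ values of $\Delta$. Moreover, $(q,q',u,\Delta)$ determines $u'$. The sums over $q'$ and $d'$ converge, and
$$\sum_{d\ge1}d^{-3/2}\min\{1,d/\sigma\}\ll\sigma^{-1/2}.$$
So these pairs contribute
$$\ll\sum_{q\ge2}q^{-3/2}\cdot Tq\cdot Tq^2\cdot q^{-(J-2)/2}=T^2\sum_{q\ge2}q^{(5-J)/2}\ll T^2\,2^{-J/2}\le T^2\eta^2.$$
Adding the three contributions proves the lemma. ∎

**Lemma 7.** *We have $\mathbb E|\Sigma_3(R)|^2\ll\eta^2$.*

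*Proof.* For $\mu=M,2M,4M,\dots$ less than $H$, let $\mathcal K^\mu$ be the set of vectors in $\mathcal K_3$ with $\mu<m\le2\mu$. These satisfy $K\le|k|\le4K$, where $K:=\mu B/2\le X^{2/3}$. We claim that
$$\nu(\mathcal K^\mu)\ll T\mu^{2.6}.\tag{9}$$
If $\mu\ge B^{100}$, then $K\le\mu^{1.01}$, and Lemma 4(b) gives $\nu(\mathcal K^\mu)\ll K^{2.51}\le\mu^{2.6}$.

Suppose that $\mu<B^{100}$. Let $\alpha:=|k|-|k'|-j$ satisfy $|\alpha|\le1/X$ for some $j\in\mathbb Z$. The number $\alpha$ is an algebraic integer of degree at most $4$, whose conjugates have absolute value at most $13K$. If it were nonzero, its norm would give $|\alpha|\ge(13K)^{-3}\ge B^{-306}>1/X$. Hence $\alpha=0$. If $j\ne0$, then $|k|+|k'|=(|k|^2-|k'|^2)/j$ is rational, so both $|k|$ and $|k'|$ are integers. This leaves three kinds of pairs.

- The pairs with $k=k'$ number $O(T\mu^2)$.
- If $|k|=|k'|$ and $k\ne k'$, then $(a-a')(a+a')=m'^2-m^2\ne0$. By the divisor bound, there are $O(\mu^{2.2})$ such pairs.
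- If $|k|\in\mathbb Z$, then $(|k|-a)(|k|+a)=m^2$. There are $O(\mu^{1.1})$ such vectors, and hence $O(\mu^{2.2})$ pairs of them.

This proves (9).

By (3), the expectation of a nonnegative function of $R$ is at most $W^{J+1}/X$ times its sum over the integers in $[X,4X]$. Thus, by Lemma 4(a) and (9), the part of $\Sigma_3$ coming from $\mathcal K^\mu$ has second moment $O(W^{J+1}\mu^{-0.4})$. Summing over $\mu$ with Minkowski's inequality, we obtain
$$\mathbb E|\Sigma_3(R)|^2\ll W^{J+1}M^{-0.4}\le1/W\le\eta^2.\qquad∎$$

### 4.4. Proof of Proposition 3

*Proof.* Draw $R_\pm$ as in Section 4.1. Note that $X^\epsilon\ge B^3$ and $W^{J+1}\le B$. By (3), the probability that either radius is exceptional for the oracle is therefore $O(B^{-2})$.

Let $R\in\{R_+,R_-\}$ be non-exceptional, and let $h_i:=\lfloor x_R(s_i)\rfloor+1$, where $s_0,s_1$ are the endpoints of $I$. By (1),
$$E_R(I)=\sum_{x=h_0}^{h_1-1}f_R(x)-\tfrac14\big(\Lambda_{h_0}(R)-\Lambda_{h_1}(R)\big).$$
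The total variation of $f_R'$ on the arc is at most $T$. Hence, the trapezoid rule gives
$$\sum_{x=h_0}^{h_1-1}f_R(x)=\int_{h_0}^{h_1-1}f_R(x)\,dx+\tfrac12\big(f_R(h_0)+f_R(h_1-1)\big)+O(T).$$
The explicit terms on the right are elementary, and can be evaluated within $1$ in polynomial time. Two oracle calls thus give $E_R(I)$ within $O(X^{1/2-\epsilon}+T)$. Consequently, they give $Z(R)$ within $O(B^{3/2}X^{-\epsilon})=O(\eta)$.

By Lemmas 6 and 7 and Markov's inequality, the four numbers $\Sigma_2(R_\pm)$ and $\Sigma_3(R_\pm)$ are all $O(\eta)$ with probability at least $0.9$. Therefore, by (6) and Lemma 5, with probability at least $0.8$ the computed value of $Z(R_+)-Z(R_-)$ is
$$\gamma\sqrt\eta\,\mathcal N/Q+O(\eta\sqrt D).$$
Multiplying by $Q/(\gamma\sqrt\eta)$ gives $\mathcal N$ with error $O(Q\sqrt{\eta D})=O(1/C_0)$. No implied constant depends on $C_0$. So, for $C_0$ large enough, rounding to the nearest integer returns $\mathcal N$. ∎

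In particular, a polynomial-time estimator with the accuracy in Proposition 3 would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for a bounded-error randomized estimator, since taking medians makes its failure probability negligible.

## 5. Applications

In this section, we return to general intersections of balls and their polyhedral descriptions.

### 5.1. Counting in Any Fixed Dimension

**Proposition 4.** *For every fixed $N\ge2$, counting the integral vectors in an intersection of $2N-2$ balls in $\mathbb R^N$ with integral centers and radii is #P-complete.*

*Proof.* Embed the two centers from Proposition 1 in $\mathbb R^N$, and take the balls of radius $R$ around them. Let $\rho:=5R^2$. For $i=3,\dots,N$, add the two balls of radius $\rho+1$ centered at $2R\mathbf e_2\pm\rho\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector.

Since $9R^2+\rho^2\le(\rho+1)^2$, both balls contain every point of $\mathcal B_R(0)$ with $x_i=0$. Their only common points with $|x_i|\ge1$ are $2R\mathbf e_2\pm\mathbf e_i$, which lie outside $\mathcal B_R(0)$. Hence, the intersection contains exactly $\Lambda(R,v)$ integral vectors. ∎

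### 5.2. Limits of Barvinok-Type Algorithms

With the closed-form construction of [9, Section 3], the outer-approximation $\mathcal T$ of two discs can be computed in polynomial time. It has $O(\log R)$ variables and inequalities, and its integral vectors are those of the intersection of the discs. Propositions 1 and 3 therefore apply to $\mathcal T$. In particular, unless $\mathrm{FP}=\#\mathrm P$, no use of its special structure can make exact counting polynomial.

There is also a consequence for a single disc. Suppose that one could compute in polynomial time a short rational generating function of $\mathcal B_R(0)\cap\mathbb Z^2$, with a bounded number of binomials in each denominator. Finite sets given in this form can be intersected and counted in polynomial time [2]. Intersecting with the box $[h,R]\times[-R,R]$ would yield $\Lambda_h(R)/2$, so again $\mathrm{FP}=\#\mathrm P$ would follow.

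### 5.3. Discussion and Future Work

Three questions remain open. First, we do not determine the complexity of the single number $|\mathcal B_R(0)\cap\mathbb Z^2|$. Our reductions need the second disc to isolate a short arc, since the rest of the circle would mask its contribution. Second, Proposition 2 allows exceptional radii, and removing them would prove Hardy's conjecture for integral radii (take $v=0$). Third, Proposition 3 uses randomness only to avoid exceptional radii and to make $\Sigma_2$ and $\Sigma_3$ small. An explicit choice of digits achieving the latter would give a deterministic reduction to estimators that are accurate for every radius.

## References

[1] A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res.* 19 (1994), 769–779.

[2] A. Barvinok and K. Woods. Short rational generating functions for lattice point problems. *J. Amer. Math. Soc.* 16 (2003), 957–979.

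[3] P. Bleher. On the distribution of the number of lattice points inside a family of convex ovals. *Duke Math. J.* 67 (1992), 461–481.

[4] H. Cramér. Über zwei Sätze des Herrn G. H. Hardy. *Math. Z.* 15 (1922), 201–210.

[5] S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums.* Cambridge University Press, 1991.

[6] D. R. Heath-Brown. The distribution and moments of the error term in the Dirichlet divisor problem. *Acta Arith.* 60 (1992), 389–415.

[7] T. M. Apostol. *Introduction to Analytic Number Theory.* Springer, 1976.

[8] L. Khachiyan and L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23 (2000), 207–224.

[9] B. Kocuk. Rational polyhedral outer-approximations of the second-order cone. *Discrete Optim.* 40 (2021), 100643.

[10] E. Krätzel. *Lattice Points.* Kluwer, 1988.

[11] S. Lester and I. Wigman. Around the Gauss circle problem: Hardy's conjecture and the distribution of lattice points near circles. arXiv:2305.03549.

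[12] K. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16 (1978), 168–184.

[13] D. Nguyen and I. Pak. Complexity of short generating functions. *Forum Math. Sigma* 6 (2018), e1.

[14] O. Parzanchevski and P. Sarnak. Super-golden-gates for $PU(2)$. *Adv. Math.* 327 (2018), 869–901.

[15] N. T. Sardari. Complexity of strong approximation on the sphere. arXiv:1703.02709.

[16] L. Stockmeyer and A. Meyer. Word problems requiring exponential time. *Proc. 5th ACM STOC* (1973), 1–9.
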